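# Upper Semicontinuous and Zero-Sum Representations of Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a monotone equilibrium bifunction on a closed convex set $K$ can be exchanged, with no change in its resolvent, for one that is upper semicontinuous in its first variable, or even for the real-valued payoff of a symmetric zero-sum game. In a Euclidean space, the first exchange is possible for all such bifunctions if and only if $K$ is polyhedral at each of its non-extreme points. If $K$ is also bounded, the same condition characterizes the second exchange. The second exchange is always possible on a Hilbert ball. It can fail for an upper semicontinuous bifunction on a half-space of $\mathbb R^3$, and for a continuous one on a bounded infinite-dimensional set.

## 1 Introduction

Consider a nonempty closed convex set $K$ in a real Hilbert space $\mathcal H$ and the equilibrium problem

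$$\text{find } x\in K \text{ such that } (\forall y\in K)\;\; F(x,y)\ge 0. \tag{1.1}$$

We write $\mathcal E(K)$ for the class of bifunctions that obey the following hypotheses of Blum and Oettli [2].

**Condition 1.1** $F$ maps $K^2$ to $\mathbb R$ and, for all $x$, $y$, $z$ in $K$:

(i) $F(x,x)=0$.

(ii) $F(x,y)+F(y,x)\le0$.

(iii) $F(x,\cdot)$ is convex and lower semicontinuous.

(iv) $\varlimsup_{\varepsilon\downarrow0}F((1-\varepsilon)x+\varepsilon z,y)\le F(x,y)$.

Given $F\in\mathcal E(K)$ and $x\in\mathcal H$, exactly one point $z\in K$ satisfies

$$(\forall y\in K)\;\; F(z,y)\ge\langle x-z\mid y-z\rangle \tag{1.2}$$

[4, Lemma 2.12]. It is denoted by $J_Fx$, and $J_F$ is the resolvent of $F$.

**Definition 1.2** Two members $F$ and $G$ of $\mathcal E(K)$ are *equivalent* if $J_F=J_G$. We call $G\in\mathcal E(K)$ *upper semicontinuous* if $G(\cdot,y)$ is so for every $y\in K$. A *game* on $K$ is a function $G\colon K^2\to\mathbb R$ which satisfies Condition 1.1(iii) and $G(x,y)=-G(y,x)$ for all $x$ and $y$.

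Every game is an upper semicontinuous member of $\mathcal E(K)$, and its equilibria are the optimal strategies of a symmetric zero-sum game. Equivalence means that, for every $u\in\mathcal H$, the problems obtained by subtracting $\langle u\mid y-x\rangle$ from $F$ and from $G$ have the same solutions. It implies that $J_{\gamma F}=J_{\gamma G}$ for all $\gamma>0$, so the algorithms of [4, sections 3 and 4] cannot distinguish $F$ from $G$.

Combettes and Hirstoaga observe in [4, Remark 2.16] that all their examples are upper semicontinuous, although Condition 1.1(iv) only concerns segments. Is this true of every $F\in\mathcal E(K)$, up to equivalence? Is every $F$ even equivalent to a game? The answers depend on the shape of $K$. Say that $K$ is *polyhedral at* $m\in K$ if the cone $\bigcup_{\lambda>0}\lambda(K-m)$ is finitely generated.

**Condition 1.3** $K$ is polyhedral at each of its non-extreme points.

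Our main result, Theorem 5.3, concerns finite-dimensional spaces. There, the first question has a positive answer exactly when Condition 1.3 holds and, if $K$ is bounded, the same is true of the second. Thus every problem on a polytope, a Euclidean ball, or a compact planar set is equivalent to a game. On a circular cylinder in $\mathbb R^3$, however, some monotone variational inequality has no upper semicontinuous equivalent.

The closest earlier result is due to Krauss [7], who represented every maximal monotone operator by a skew-symmetric saddle function (see also [6]). It applies here because $J_F$ is the resolvent of a maximal monotone operator [1] (see also [3]). But such a saddle function may take infinite values and is skew-symmetric only up to closure, so it need not restrict to a member of $\mathcal E(K)$. Our concern is whether finiteness, semicontinuity, and exact skew-symmetry can hold together on all of $K^2$. We have not found this question in the literature.

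Section 2 contains preliminary facts. Games are constructed in section 3, and upper semicontinuous bifunctions on unbounded sets in section 4. Section 5 establishes the necessity of Condition 1.3. Section 6 shows that the two questions can have different answers on noncompact sets.

## 2 Notation and preliminary results

### 2.1 Notation

Weak convergence is denoted by $\rightharpoonup$, the orthogonal projector onto a closed subspace $V$ by $P_V$, and $\max\{\xi,0\}$ by $\xi^+$. When a pair $(x,y)\in K^2$ is under discussion, we set $z_t=(1-t)x+ty$. The convex hull of $f\colon K\to\mathbb R$ is

$$\operatorname{conv}f\colon x\mapsto\inf\sum_i\lambda_if(a_i), \tag{2.1}$$

where the infimum runs over the representations $x=\sum_i\lambda_ia_i$ of $x$ as a finite convex combination of points of $K$.

A point $m\in K$ is *regular* if every lower semicontinuous convex function from $K$ to $\mathbb R$ is continuous at $m$. Interior points are regular. Standard finite-dimensional convexity is used as in [8].

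### 2.2 Convex sets and functions

The three facts in this subsection are essentially classical. The first goes back to [5].

**Lemma 2.1** *Suppose that $K$ is polyhedral at $m$. Then there exists a finite set $\Pi\subset K$ such that every convex function $f\colon K\to\left]-\infty,+\infty\right]$ which is finite on $\Pi$ is upper semicontinuous at $m$. In particular, $m$ is regular.*

*Proof.* Choose $p_1,\dots,p_q$ in $K$ such that the vectors $p_j-m$ generate the cone at $m$, and set $\Pi=\{m,p_1,\dots,p_q\}$. By Carathéodory's theorem, every $x\in K$ can be written as $x=m+\sum_j\mu_j(p_j-m)$, with $\mu_j\ge0$, using only linearly independent generators. Hence $\sum_j\mu_j\le\kappa\|x-m\|$, with $\kappa$ independent of $x$. For $x$ near $m$, we get $f(x)\le f(m)+\sum_j\mu_j(f(p_j)-f(m))$. □

**Lemma 2.2** *Suppose that $\dim\mathcal H<+\infty$ and set $L=\{v\in\mathcal H\mid K+\mathbb Rv=K\}$. Then there exists an affine function $w$ such that $w(x)\ge3+\|P_{L^\perp}x\|$ for every $x\in K$.*

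*Proof.* The set $K_0=P_{L^\perp}(K)=K\cap L^\perp$ contains no line. Hence some $v\in L^\perp$ satisfies $\langle v\mid h\rangle\ge2\|h\|$ for every $h$ in its recession cone. The function $\langle v\mid\cdot\rangle-\|\cdot\|$ is bounded below on $K_0$, since otherwise some unit recession direction $h$ would satisfy $\langle v\mid h\rangle\le1$. Add a suitable constant to $\langle v\mid\cdot\rangle$. □

**Lemma 2.3** *Suppose that $K$ is compact and finite-dimensional, or that it is the closed unit ball. Let $f\colon K\to\mathbb R$ be lower semicontinuous and bounded below. Then $\operatorname{conv}f$ is lower semicontinuous.*

*Proof.* We may assume that $f\ge0$. In the first case, a fixed number of points suffices in (2.1), by Carathéodory's theorem. Given $x_n\to x$, take asymptotically optimal representations $x_n=\sum_i\lambda_{i,n}a_{i,n}$. Pass to a subsequence which realizes $\varliminf\operatorname{conv}f(x_n)$ and along which $\lambda_{i,n}\to\lambda_i$ and $a_{i,n}\to a_i$. The claim follows from $\varliminf\lambda_{i,n}f(a_{i,n})\ge\lambda_if(a_i)$.

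In the second case, Baire's theorem shows that $f$ is bounded above on some open ball. Therefore $\operatorname{conv}f$ is continuous on $\operatorname{int}K$. Now let $\|x\|=1$ and $\alpha<f(x)$. For $\beta$ large enough,

$$(\forall a\in K)\;\; f(a)\ge\alpha-\beta\|a-x\|^2\ge\alpha-2\beta(1-\langle a\mid x\rangle).$$

Thus $\operatorname{conv}f$ has a continuous affine minorant with value $\alpha$ at $x$, which gives lower semicontinuity at $x$. □

### 2.3 Slopes of bifunctions

Fix $F\in\mathcal E(K)$. For $(x,y)\in K^2$ and $t\in[0,1[$, define

$$\sigma_{x,y}(t)=\inf_{t<r\le1}\frac{F(z_t,z_r)}{r-t}. \tag{2.2}$$

Condition 1.1(i)–(iii) yields, for $0\le t<r<1$,

$$\sigma_{x,y}(t)\le\frac{F(z_t,z_r)}{r-t}\le\frac{-F(z_r,z_t)}{r-t}\le\sigma_{x,y}(r). \tag{2.3}$$

The last inequality compares the left and right difference quotients at $r$ of the convex function $q\mapsto F(z_r,z_q)$. Thus $\sigma_{x,y}$ is nondecreasing, and finite on $]0,1[$. Set

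$$D(x,y)=\sigma_{x,y}(0),\qquad E(x,y)=3F(x,z_{1/3}),\qquad M(x,y)=3\int_{1/3}^{2/3}\sigma_{x,y}(t)\,dt. \tag{2.4}$$

These functions vanish on the diagonal, and only $D$ can take the value $-\infty$. Moreover, $E(x,\cdot)$ is convex and lower semicontinuous, and (2.3) gives

$$D(x,y)\le E(x,y)\le\sigma_{x,y}(1/3)\le M(x,y). \tag{2.5}$$

**Lemma 2.4** *Let $(x,y)\in K^2$. Then:*

(i) $M(y,x)=-M(x,y)$.

(ii) $D(x,y)=\inf_{0<t<1}\sigma_{x,y}(t)$.

*Proof.* (i): Applying (2.3) to $(x,y)$ and to $(y,x)$, we obtain
$$\sigma_{x,y}(t_1)\le-\sigma_{y,x}(1-t)\le\sigma_{x,y}(t_2)\quad\text{for}\quad 0<t_1<t<t_2<1.$$
Hence $\sigma_{y,x}(1-t)=-\sigma_{x,y}(t)$ outside a countable set, and we integrate. (ii): Let $t\downarrow0$ in $\sigma_{x,y}(t)\le F(z_t,z_r)/(r-t)$. By Condition 1.1(iv), the infimum in (ii) is at most $F(x,z_r)/r$ for every $r\in\left]0,1\right]$. The reverse inequality follows from (2.3). □

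**Lemma 2.5** *Let $G\in\mathcal E(K)$. Then:*

(i) *If $G\ge D$, then $G$ is equivalent to $F$.*

(ii) *Suppose that $G$ is equivalent to $F$, and that $z\in K$ and $u\in\mathcal H$ satisfy $F(z,\cdot)\ge\langle u\mid\cdot-z\rangle$ on $K$. Then $G(z,\cdot)\ge\langle u\mid\cdot-z\rangle$ on $K$.*

*Proof.* (i): Let $z=J_Fx$ and $y\in K$. Applying (1.2) at the points $z+r(y-z)$, we get $D(z,y)\ge\langle x-z\mid y-z\rangle$. Hence $z=J_Gx$. (ii): The two inequalities state that $z=J_F(z+u)$ and $z=J_G(z+u)$, respectively. □

**Lemma 2.6** *Let $(x_n,y_n)\to(x,y)$ in $K^2$, where $y$ is regular. Then*
$$\varlimsup F(x_n,y_n)\le\varlimsup F(x_n,y)\le-F(y,x).$$

*Proof.* For every $z\in K$, we have $\varlimsup F(x_n,z)\le-\varliminf F(z,x_n)\le-F(z,x)$. This gives the second inequality. Take a real number $\alpha>\varlimsup F(x_n,y)$ and $N$ such that $F(x_n,y)\le\alpha$ for $n\ge N$. The convex lower semicontinuous function $f=\sup_{n\ge N}F(x_n,\cdot)$ is real-valued by the preceding bound, hence continuous at $y$. Therefore $\varlimsup F(x_n,y_n)\le\lim f(y_n)=f(y)\le\alpha$. □

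**Lemma 2.7**

(i) *Let $(x_n,y_n)\to(x,y)$ in $K^2$ and suppose that $z_r$ is regular for every $r\in\left]0,1\right[$. Then*
$$\varlimsup\sigma_{x_n,y_n}(t)\le\sigma_{x,y}(r)\quad\text{for}\quad0\le t<r<1, \tag{2.6}$$
*and $M(x_n,y_n)\to M(x,y)$.*

(ii) *Suppose that every non-extreme point of $K$ is regular. Then $M$ is upper semicontinuous in its first variable and lower semicontinuous in its second.*

*Proof.* (i): Inequality (2.6) follows from (2.3) and Lemma 2.6. On $[1/3,2/3]$, the functions $\sigma_{x_n,y_n}$ are thus bounded above by the finite number $\sup_n\sigma_{x_n,y_n}(2/3)$. Their upper limit is at most $\sigma_{x,y}$ at every point of continuity of the latter. Fatou's lemma yields $\varlimsup M(x_n,y_n)\le M(x,y)$. Exchanging $x$ and $y$ and using Lemma 2.4(i), we obtain convergence.

(ii): By (i), $M(x,\cdot)$ is continuous at every $y\ne x$. It is lower semicontinuous at $x$, since it majorizes $E(x,\cdot)$ with equality at $x$. Lemma 2.4(i) gives the assertion on the first variable. □

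## 3 Representation by games

Taking hulls and then the skew part is a familiar device in the theory of saddle representations; compare [6, 7]. The next result shows that it can be carried out with no loss of semicontinuity.

**Proposition 3.1** *Suppose that $K$ is compact and finite-dimensional, or that it is the closed unit ball. Let $A$ and $c$ be real-valued functions on $K^2$ such that $A$ is convex and lower semicontinuous in its second variable, $c$ is upper semicontinuous in its first variable and lower semicontinuous in its second, and*

$$(\forall(x,y)\in K^2)\;\;A(x,y)\le c(x,y)\le-A(y,x). \tag{3.1}$$

*Then there exists a game $G\ge A$.*

*Proof.* Since $K$ is bounded, each $A(x,\cdot)$ is bounded below. Set $\Phi(x,\cdot)=\operatorname{conv}c(x,\cdot)$. Then $A\le\Phi\le c$, and $\Phi(x,\cdot)$ is convex and, by Lemma 2.3, lower semicontinuous. By (2.1), $\Phi(\cdot,y)$ is an infimum of upper semicontinuous functions, so it is upper semicontinuous.

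Next, set $\Psi(\cdot,y)=-\operatorname{conv}(-\Phi(\cdot,y))$. Since $-\Phi(\cdot,y)\ge A(y,\cdot)$, we have

$$A(x,y)\le\Psi(x,y)\le-A(y,x).$$

The function $\Psi(\cdot,y)$ is concave and, by Lemma 2.3, upper semicontinuous. By (2.1), $\Psi(x,\cdot)$ is a supremum of convex lower semicontinuous functions. Hence $G(x,y)=(\Psi(x,y)-\Psi(y,x))/2$ defines a game which majorizes $A$. □

**Theorem 3.2** *Suppose that $K$ is compact and finite-dimensional, and let $F\in\mathcal E(K)$. Then:*

(i) *$F$ is equivalent to a game if and only if it is equivalent to an upper semicontinuous bifunction.*

(ii) *If Condition 1.3 holds, then $F$ is equivalent to a game $G\ge E$.*

(iii) *If $K$ is a polytope, then $F$ is equivalent to a game which is continuous on $K^2$.*

*Proof.* (i): Games are upper semicontinuous. Conversely, we may assume that $F$ is upper semicontinuous. Proposition 3.1 with $A=c=F$ provides a game $G\ge F\ge D$, and Lemma 2.5(i) applies.

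(ii): By (2.5) and Lemmas 2.1, 2.4(i), and 2.7(ii), Proposition 3.1 applies with $A=E$ and $c=M$. The resulting game majorizes $D$, so it is equivalent to $F$.

(iii): All points of $K$ are regular. Lemma 2.6, applied to the game $G$ of (ii), shows that $G$ is jointly upper semicontinuous. By skew-symmetry, it is continuous. □

**Theorem 3.3** *Suppose that $K=T(U)$, where $U$ is the closed unit ball of a real Hilbert space and $T$ is an injective bounded linear operator. Then every $F\in\mathcal E(K)$ is equivalent to a game.*

*Proof.* The bifunction $(x,y)\mapsto F(Tx,Ty)$ belongs to $\mathcal E(U)$. The non-extreme points of $U$ are interior, hence regular. As in Theorem 3.2(ii), we obtain a game $G_0$ on $U$ with $G_0(x,y)\ge E(Tx,Ty)$. Set $G(Tx,Ty)=G_0(x,y)$. The lower level sets of $G(Tx,\cdot)$ are images under $T$ of weakly compact sets, and are therefore closed. Thus $G$ is a game on $K$ with $G\ge D$, and Lemma 2.5(i) applies. □

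## 4 Unbounded sets

**Theorem 4.1** *Suppose that $\dim\mathcal H<+\infty$ and that Condition 1.3 holds. Then every $F\in\mathcal E(K)$ is equivalent to an upper semicontinuous bifunction.*

*Proof.* We may assume that $\mathcal H=\mathbb R^d$ and $0\in K$. It suffices to construct a real-valued function $G$, upper semicontinuous in its first variable and convex and lower semicontinuous in its second, such that

$$D\le G\le M. \tag{4.1}$$

Indeed, $G$ then belongs to $\mathcal E(K)$ by Lemma 2.4(i), and is equivalent to $F$ by Lemma 2.5(i). For $j\in\mathbb N=\{0,1,\dots\}$, set $K_j=K\cap[-j-2,j+2]^d$. This set is polyhedral at each of its points at which $K$ is polyhedral. In particular, it satisfies Condition 1.3.

*Case 1: $K$ contains no line.* Take $w$ from Lemma 2.2, so that $w\ge3+\|\cdot\|$ on $K$. Theorem 3.2(ii) provides a game $G_j\ge E$ on $K_j$. For $(x,y)\in K^2$ with $\|x\|\le j+1$, set

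$$\theta=1/w(y)\quad\text{and}\quad\Phi_j(x,y)=w(y)\,G_j(x,z_\theta). \tag{4.2}$$

This is well defined because $\|z_\theta\|\le\|x\|+1$. Since $E(x,z_\theta)\le G_j(x,z_\theta)\le-E(z_\theta,x)$ and $\theta\le1/3$, we derive from (2.3) and (2.5) that

$$D(x,y)\le\frac{F(x,z_{\theta/3})}{\theta/3}\le\Phi_j(x,y)\le\frac{-F(z_\theta,z_{2\theta/3})}{\theta/3}\le\sigma_{x,y}(\theta)\le M(x,y). \tag{4.3}$$

The function $\Phi_j(x,\cdot)$ is lower semicontinuous. It is also convex, being the composition of the perspective $(\lambda,v)\mapsto\lambda G_j(x,v/\lambda)$ with the affine map $y\mapsto(w(y),(w(y)-1)x+y)$.

If $x\ne y$, then $z_\theta$ is not extreme in $K$, so it is a regular point of $K_j$. Lemma 2.6, applied to $G_j$, shows that $\Phi_j(\cdot,y)$ is upper semicontinuous at $x$. At $x=y$, the same follows from (4.3) and Lemma 2.7(ii).

The functions $\phi_j(x)=(1-|\,\|x\|-j\,|)^+$ form a locally finite continuous partition of unity. Hence $G(x,y)=\sum_j\phi_j(x)\Phi_j(x,y)$, where terms with $\phi_j(x)=0$ are omitted, has the required properties.

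*Case 2: $K$ contains a line.* Then $K$ has no extreme point and is polyhedral everywhere. Thus (2.6) holds at every pair and, by Lemma 2.4(ii), $D$ is upper semicontinuous on $K^2$. For $R>0$, set

$$\Gamma_R(x,y)=\inf\Big(R\Big\|y-\sum_i\lambda_ia_i\Big\|-\sum_i\lambda_iF(a_i,x)\Big), \tag{4.4}$$

where the infimum runs over all finite convex combinations of points of $K$. This function is jointly upper semicontinuous, concave in $x$, nondecreasing in $R$, and at most $-F(y,x)$. For fixed $x$, it is either identically $-\infty$, or convex and $R$-Lipschitz in $y$.

By Condition 1.1(ii), every $R$-Lipschitz affine minorant of $F(x,\cdot)$ minorizes $\Gamma_R(x,\cdot)$. Hence $\sup_R\Gamma_R\ge F$. Moreover, given $x\in K$, for all large $R$ the functions $\Gamma_R(p,\cdot)$ are finite for every $p$ in the set $\Pi$ that Lemma 2.1 associates with $x$. For these $R$, that lemma and the Lipschitz bound show that $\Gamma_R$ is jointly lower semicontinuous at every point of $\{x\}\times K$.

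Fix an integer $k\ge3$. We claim that, for some $R_k$,

$$\Phi_k(x,y):=k\,\Gamma_{R_k}(x,z_{1/k})>D(x,y)-1/k\quad\text{for all }(x,y)\in K_k^2. \tag{4.5}$$

Given $(x,y)$, choose a real number $\alpha$ with $D(x,y)-1/k<\alpha<kF(x,z_{1/k})$. For large $R$, we have $k\Gamma_R(x,z_{1/k})>\alpha>D(x,y)-1/k$. By the semicontinuity properties just established, these inequalities persist near $(x,y)$. Compactness of $K_k^2$ and monotonicity in $R$ prove the claim.

Regard $\Phi_k$ as defined on all of $K^2$ and set $G=\sup_{k\ge3}\Phi_k$. By (2.3) and (2.5),

$$\Phi_k(x,y)\le-kF(z_{1/k},x)\le\sigma_{x,y}(1/k)\le M(x,y). \tag{4.6}$$

Thus $G$ is real-valued, satisfies (4.1), and is convex and lower semicontinuous in $y$. Finally, let $x_n\to x$. By (4.6),
$$G(x_n,y)\le\max\{\Phi_3(x_n,y),\dots,\Phi_k(x_n,y),\sigma_{x_n,y}(1/k)\}.$$
Therefore (2.6) yields $\varlimsup G(x_n,y)\le\max\{G(x,y),\sigma_{x,y}(2/k)\}$. Letting $k\to+\infty$ and using Lemma 2.4(ii) and (4.1), we obtain $\varlimsup G(x_n,y)\le G(x,y)$. □

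## 5 Necessity of the geometric condition

Our counterexamples are variational inequalities. They are obtained by modifying a linear operator on a sequence of disjoint caps of $K$.

**Proposition 5.1** *Suppose that $\pm e\in K$ for some $e\ne0$. Let $(u_n)_{n\in\mathbb N}$ be continuous affine functions on $\mathcal H$ and let $(p_n)_{n\in\mathbb N}$ be points of $K$ such that:*

(a) *If $k<n$, $x\in K$, and $u_k(x)>0$, then $u_n(x)\le-2u_k(x)$.*

(b) *For every $n$, $-1/4\le u_n(\pm e)\le0$ and $u_n(p_n)\ge2$.*

(c) *$p_n\rightharpoonup0$.*

*Set $s=\langle\cdot\mid e\rangle/\|e\|^2$ and*

$$B\colon K\to\mathcal H\colon x\mapsto s(x)\nabla s+\sum_{n\in\mathbb N}u_n(x)^+\big(2(-1)^n\nabla s+\nabla u_n\big). \tag{5.1}$$

*Then:*

(i) *$B$ is monotone and continuous on segments, so $F(x,y)=\langle Bx\mid y-x\rangle$ defines a member of $\mathcal E(K)$.*

(ii) *No bifunction equivalent to $F$ is weakly upper semicontinuous in its first variable. In particular, $F$ is not equivalent to a game.*

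(iii) *If $p_n\to0$, no bifunction equivalent to $F$ is upper semicontinuous.*

*Proof.* (i): By (a), at most one $u_n$ is positive at any point of $K$. An affine function which is positive somewhere on a segment is positive at one of its endpoints. Hence at most two terms of the series in (5.1) are active on a given segment, and $B$ is continuous there.

Now take $x$ and $y$ in $K$, and set $\delta=s(x)-s(y)$, $\xi_n=u_n(x)^+-u_n(y)^+$, and $\Lambda=\sum_n\xi_n(u_n(x)-u_n(y))$. Then

$$\langle Bx-By\mid x-y\rangle=\delta^2+2\delta\sum_n(-1)^n\xi_n+\Lambda. \tag{5.2}$$

It suffices to show that $\Lambda\ge(\sum_n|\xi_n|)^2$. This is clear if at most one $\xi_n$ is nonzero. Otherwise, after exchanging $x$ and $y$ if necessary, there are indices $k<n$ with $\alpha=u_n(x)>0$ and $\beta=u_k(y)>0$. Then $u_n(y)\le-2\beta$ and $u_k(x)\le0$, whence
$$\Lambda\ge\alpha(\alpha+2\beta)+\beta^2=(\alpha+\beta)^2.$$

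(ii)&(iii): Since $u_n(0)\le0$, we may move $p_n$ towards $0$ so that $u_n(p_n)=2$. This preserves weak and strong convergence to $0$. Set

$$\varepsilon_n=(-1)^n,\qquad x_n=\frac{p_n-\varepsilon_ne}{2},\qquad y_n=\frac{\varepsilon_ne}{2},\qquad\alpha_n=u_n(x_n).$$

Then $7/8\le\alpha_n\le1$, $u_n(y_n)\ge-1/4$, and $\varepsilon_ns(x_n)\to-1/2$. Consequently,

$$\begin{aligned}F(x_n,y_n)&=\big(s(x_n)+2\varepsilon_n\alpha_n\big)\big(\varepsilon_n/2-s(x_n)\big)+\alpha_n\big(u_n(y_n)-\alpha_n\big)\\&\ge\frac12-(1-\alpha_n)^2-\frac{\alpha_n}4+o(1)\\&\ge\frac{15}{64}+o(1).\end{aligned} \tag{5.3}$$

Let $G$ be equivalent to $F$. By Lemma 2.5(ii), $G\ge F$. Suppose that $G$ has the semicontinuity property in question. Passing to the limit along the even and the odd indices, we obtain $G(-e/2,e/2)\ge15/64$ and $G(e/2,-e/2)\ge15/64$. This contradicts Condition 1.1(ii). Finally, a game is concave and upper semicontinuous, hence weakly upper semicontinuous, in its first variable. □

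**Example 5.2** Let $K=\{(s,a,b)\in\mathbb R^3\mid |s|\le1,\ a^2\le b\le1\}$ and $e=(1,0,0)$. Set

$$\lambda_n=64^{n+1},\qquad u_n(s,a,b)=\lambda_na-\frac{\lambda_n^2b}{9}-\frac14,\qquad p_n=\Big(0,\frac9{2\lambda_n},\frac{81}{4\lambda_n^2}\Big).$$

On $K$, we have $u_n\le\lambda_na-(\lambda_na)^2/9-1/4\le2$, with equality at $p_n$. If $k<n$ and $u_k>0$, then $\lambda_na>16$, and hence $u_n<-4$. Thus Proposition 5.1(iii) applies.

We can now prove the main result.

**Theorem 5.3** *Suppose that $\dim\mathcal H<+\infty$. Then the following are equivalent:*

(i) *$K$ is polyhedral at each of its non-extreme points.*

(ii) *Every $F\in\mathcal E(K)$ is equivalent to an upper semicontinuous bifunction.*

(iii) *For every monotone operator $B\colon K\to\mathcal H$ which is continuous on segments, $(x,y)\mapsto\langle Bx\mid y-x\rangle$ is equivalent to an upper semicontinuous bifunction.*

*If $K$ is bounded, they are also equivalent to:*

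(iv) *Every $F\in\mathcal E(K)$ is equivalent to a game.*

*Proof.* Theorem 4.1 gives (i)⇒(ii), and (ii)⇒(iii) is clear. For bounded $K$, Theorem 3.2(i) gives (ii)⇔(iv). It remains to construct the data of Proposition 5.1(iii) when (i) fails.

After a translation, $\pm e\in K$ for some $e\ne0$, and $C=\bigcup_{\lambda>0}\lambda K$ is not finitely generated. Set

$$V=C\cap(-C),\qquad\pi=P_{V^\perp},\qquad C'=\pi(C)=C\cap V^\perp.$$

Then $e\in V$ and $C=C'+V$. The convex cone $C'$ contains no line and is not finitely generated. Take $L$ and $w$ from Lemma 2.2, choose $\tau>0$ with $\tau w(\pm e)\le1/4$, and set

$$Q=\{\pi x\mid x\in K,\ \|x\|\le1\}.$$

This is a compact subset of $C'$. For $x\in K$, the point $P_{L^\perp}x/w(x)$ lies in $K$ and has norm at most $1$. Since $L\subset V$, it follows that

$$(\forall x\in K)\;\;\pi x/w(x)\in Q. \tag{5.4}$$

We construct by induction linear forms $\varphi_n$ on $V^\perp$, with associated compact sets $Q_n=\{q\in Q\mid\varphi_n(q)\ge\tau\}$. Each $\varphi_n$ will be a positive multiple of a linear form $\psi_n$ such that

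$$\psi_n<0\ \text{ on }\bigcup_{k<n}Q_k,\qquad\psi_n>0\ \text{ at some point of }C'. \tag{5.5}$$

Let us first show that such a form is always available.

*Suppose that $C'$ is not closed.* The convex hull $Z$ of $\bigcup_{k<n}Q_k$ is a compact, possibly empty, subset of the convex set $C'\setminus\{0\}$. The cone $\{0\}\cup\bigcup_{\lambda>0}\lambda Z$ is therefore closed, and so it misses some $q\in C'$. By separation, some linear form is positive at $q$ and nonpositive on $Z$. Adding a small multiple of a form which is negative on $Z$, we obtain (5.5).

*Suppose that $C'$ is closed.* Then it has a compact convex base $\Sigma$, lying in a hyperplane which misses $0$, and $\Sigma$ has infinitely many extreme points. Select among them a sequence $(b_n)_{n\in\mathbb N}$ with pairwise disjoint open neighborhoods $(U_n)_{n\in\mathbb N}$. Since $b_n$ is extreme, it lies outside the convex hull of the compact set $\Sigma\setminus U_n$. Hence some linear form $\psi_n$ is positive at $b_n$ and negative on $\Sigma\setminus U_n$. Every point of $Q_k$ is a positive multiple of a point of $\Sigma\cap U_k$, so (5.5) holds.

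In either case, (5.5) provides $p_n\in K\cap C'$ with $\|p_n\|\le2^{-n}$ and $\psi_n(p_n)>0$. Let $\varphi_n$ be a multiple of $\psi_n$ so large that

$$\varphi_n(p_n)\ge2+\tau w(p_n)\qquad\text{and}\qquad(\forall k<n)\;\;\varphi_n\le-2\varphi_k\ \text{ on }Q_k.$$

Set $u_n=\varphi_n\circ\pi-\tau w$. Then (b) holds and $p_n\to0$. If $k<n$, $x\in K$, and $u_k(x)>0$, then $\pi x/w(x)\in Q_k$ by (5.4). Therefore

$$u_n(x)\le\varphi_n(\pi x)\le-2\varphi_k(\pi x)\le-2u_k(x),$$

which is (a). By Proposition 5.1, (iii) fails. □

**Remark 5.4** The following cases illustrate Condition 1.3 in Euclidean spaces.

- It holds for polyhedra, for strictly convex bodies, and for all closed convex sets of dimension at most $2$. It is preserved by finite intersections. In particular, the dimension in Example 5.2 is minimal.
- It fails for the second-order cone in $\mathbb R^3$ and for the cone of positive semidefinite matrices of order at least $2$. At a nonzero boundary point $m$ of either set, $\bigcup_{\lambda>0}\lambda(K-m)$ is not closed.
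- A product of two compact convex sets, neither of which is a singleton, satisfies it only when both factors are polytopes. Indeed, every point of one factor is a component of a non-extreme point of the product, and a compact convex set which is everywhere polyhedral is a polytope.

## 6 Noncompact problems

By Theorem 3.2(i), an upper semicontinuous bifunction on a bounded finite-dimensional set is equivalent to a game. We show that neither hypothesis on the set can be omitted. The first example also shows that boundedness is needed for (i)⇒(iv) in Theorem 5.3.

**Proposition 6.1** *On the half-space $K=\{(r,s,t)\in\mathbb R^3\mid t\ge0\}$, there exists an upper semicontinuous $F\in\mathcal E(K)$ such that no equivalent bifunction is concave in its first variable.*

*Proof.* Write $x=(r,s,t)$ and $y=(r',s',t')$. For $t>0$, set $\vartheta=(\ln t)/4$, $a(t)=2t^{1/4}\cos\vartheta$, and

$$Bx=\Big(2r\sqrt t,\;\; s+a(t)|r|,\;\;-\frac{r^2}{2\sqrt t}\Big).$$

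Define

$$F(x,y)=\begin{cases}\langle Bx\mid y-x\rangle,&\text{if }t>0;\\ s(s'-s)-2r^2\sqrt{t'},&\text{if }t=0.\end{cases} \tag{6.1}$$

Condition 1.1(i)&(iii) is clear. If $t>0$, $r\ne0$, and $h\in\mathbb R^3$, then $\langle B'(x)h\mid h\rangle=h_2^2+\eta h_2+N$, where

$$\eta=a(t)\operatorname{sign}(r)h_1+a'(t)|r|h_3\quad\text{and}\quad N=2\sqrt t\,h_1^2+\frac{r^2h_3^2}{4t^{3/2}}.$$

The Cauchy–Schwarz inequality gives

$$\eta^2\le\Big(\frac{a(t)^2}{2\sqrt t}+4t^{3/2}a'(t)^2\Big)N=\big(2\cos^2\vartheta+(\cos\vartheta-\sin\vartheta)^2\big)N\le4N.$$

Hence $\langle B'(x)h\mid h\rangle\ge0$. Integrating along segments not contained in the plane $r=0$, and then using continuity, we see that $B$ is monotone on $\operatorname{int}K$. If $t=t'=0$, then $F(x,y)+F(y,x)=-(s-s')^2$. If $t=0<t'$, then

$$\begin{aligned}F(x,y)+F(y,x)&=-(s-s')^2+a(t')|r'|(s-s')+\sqrt{t'}\Big(2rr'-\frac32r'^2-2r^2\Big)\\&\le-\frac{\sqrt{t'}}2(r'-2r)^2.\end{aligned}$$

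This proves Condition 1.1(ii).

The restrictions of $F(\cdot,y)$ to the interior and to the boundary of $K$ are continuous. If $x_n=(r_n,s_n,t_n)\to x=(r,s,0)$ with $t_n>0$, then

$$F(x_n,y)=s(s'-s)-\frac{r_n^2t'}{2\sqrt{t_n}}+o(1).$$

This tends to $-\infty$ if $r^2t'>0$, and has upper limit at most $F(x,y)$ otherwise. Thus $F$ is an upper semicontinuous member of $\mathcal E(K)$.

Now suppose that an equivalent bifunction $G$ is concave in its first variable, and let $\varepsilon\in\{-1,1\}$. There are arbitrarily small $t>0$ with $\cos\vartheta=\varepsilon$. For these, Lemma 2.5(ii) yields

$$G\big((\pm t^{-1/4},-\varepsilon,t),(0,\varepsilon,0)\big)\ge F\big((\pm t^{-1/4},-\varepsilon,t),(0,\varepsilon,0)\big)=-2+2+\frac12=\frac12.$$

By concavity, $G((0,-\varepsilon,t),(0,\varepsilon,0))\ge1/2$. Condition 1.1(iv) then gives $G((0,-\varepsilon,0),(0,\varepsilon,0))\ge1/2$. As this holds for both values of $\varepsilon$, Condition 1.1(ii) is violated. □

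**Proposition 6.2** *Let $\mathcal H=\mathbb R\oplus\ell^2(\mathbb N)$ and $K=[-1,1]\times\{\xi\in\ell^2(\mathbb N)\mid\xi\ge0,\ \|\xi\|\le1\}$. There exists a locally Lipschitz monotone operator $B\colon K\to\mathcal H$ such that no bifunction equivalent to the continuous bifunction $(x,y)\mapsto\langle Bx\mid y-x\rangle$ is weakly upper semicontinuous in its first variable. In particular, this bifunction is not equivalent to a game.*

*Proof.* Let $(e_n)_{n\in\mathbb N}$ be the canonical basis of $\ell^2(\mathbb N)$. Set $e=(1,0)$, $p_n=(0,e_n)$, and

$$u_n(s,\xi)=3\xi_n-\frac14-108\sum_{k<n}\xi_k.$$

If $k<n$ and $u_k>0$ at a point of $K$, then $\xi_k>1/12$, so that $u_n\le-6\le-2u_k$ there. Hence (a)–(c) of Proposition 5.1 hold. Every point of $K$ has a neighborhood on which $\xi_n<1/12$ for all large $n$. The sum in (5.1) is therefore locally finite, and $B$ is locally Lipschitz. The conclusion follows from Proposition 5.1(ii). □

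**Remark 6.3**

- Steck [9] showed, using a $p$-Laplacian, that $\langle Bx\mid y-x\rangle$ need not be weakly upper semicontinuous in $x$ when $B$ is continuous and monotone. That operator is the derivative of a convex function $f$, so the defect disappears on passing to the game $f(y)-f(x)$. In Proposition 6.2, no equivalent bifunction removes it.
- We do not determine all the unbounded sets on which every member of $\mathcal E(K)$ is equivalent to a game. Nor do we characterize either property of $K$ in infinite dimension, where Theorem 3.3 and Proposition 5.1 give sufficient conditions for success and for failure.
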